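# A Square-Root Law For Team Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the predictions of $n$ experts in $k$ past rounds, the Team Selection problem asks for the subset whose average prediction has the least squared error. The problem is NP-hard, yet in experiments the best team is small. We prove that a little noise forces it to be small. Take any bounded prediction profile in which the experts lie within distance $L$ of a common point and every weighted average has mean squared error at least $r^2$. Add independent normal noise of standard deviation $\sigma$ to each prediction. If $\log n=o(k)$ and $k=o(n^2)$, then with high probability the least error of a team rises with every further member once the size exceeds
$$(1+o(1))\,\frac{L^2+\sigma^2}{r\sigma}\sqrt{\frac k2\log\frac n{\sqrt k}} .$$
The constant is best possible. Optimal nonnegative weights use, in expectation, at most twice this many experts. As a consequence, the best team can be found and certified in time $2^{O(\sqrt k\log^{3/2}n)}$. Under randomized Gap-ETH, the exponent $\sqrt k$ is optimal up to logarithmic factors, and without noise the exponent is at least linear in $k$.

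**Keywords:** Team Selection · Opinion Pooling · Team Size · Smoothed Analysis · Isolation Lemma

## 1 Introduction

An organization that relies on expert forecasts has to decide whose opinions to use. Averaging more opinions cancels more of their individual errors, which suggests consulting everyone. Experience suggests otherwise: when experts are chosen by their records, a handful often does better than the whole panel (Mannes et al., 2014; Diebold and Shin, 2019).

Fazli et al. (2016) posed this choice as the Team Selection problem, proved NP-hardness, and proposed a tabu search. In their simulations, the error of the best team first fell and then rose as the team grew. This leaves two questions. How large is the best team? And is the problem as hard on noisy records as in the worst case? We answer both without assuming anything about the correlations between experts or the stationarity of their performance.

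To state the problem, let $y_{it}$ be the prediction of expert $i$ in round $t$, and let $x_t$ be the outcome. Put
$$z_i=k^{-1/2}(y_{i1}-x_1,\dots,y_{ik}-x_k)\in\mathbb R^k .$$
A bar with subscript $S$ denotes an average over a nonempty team $S$. The mean squared error of $S$, and the least error at size $m$, are
$$f(S)=\|\bar z_S\|^2,\qquad F(m)=\min_{|S|=m}f(S).$$
Team Selection minimizes $f$ over all teams. Its relaxation, the Weight Assignment problem, minimizes $\|\sum_i w_iz_i\|^2$ over $w\ge0$ with $\sum_iw_i=1$.

We call $\mu_1,\dots,\mu_n\in\mathbb R^k$ an *$(r,L)$-profile* if

- every convex combination of the $\mu_i$ has norm at least $r$, and
- all $\mu_i$ lie in a ball of radius $L$ whose center $\mu_0$ has norm at most $R$.

Thus $r^2$ is an error that no pooling removes, and $L$ bounds the disagreement between experts. The constant $R$ does not enter our leading terms. The *smoothed* profile is obtained by adding independent $N(0,\sigma^2)$ noise to every prediction:
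$$z_i=\mu_i+\tau g_i,\qquad \tau=\sigma/\sqrt k,\qquad g_i\sim N(0,I_k)\ \text{independent}.$$
Unless stated otherwise, $r,\sigma>0$ and $L,R\ge0$ are fixed, $k\to\infty$, and
$$\log n=o(k),\qquad k=o(n^2).\tag{1}$$
Define
$$D^2=L^2+\sigma^2,\qquad \ell=\sq\!\!\sqrt{2\log(n/\sqrt k)},\qquad m_*=\frac{D^2\ell}{2r\tau}.\tag{2}$$
Then $\ell\to\infty$, $m_*/\sqrt k\to\infty$ and $m_*=o(n)$.

Our main result is that, for every profile, $F$ is strictly increasing beyond $(1+o(1))m_*$ with high probability (Sec. 2). The noise is essential. If $u,e_1,\dots,e_{k-1}$ are orthonormal and $z_i=ru+Le_i$ with $L>0$, then $F(m)=r^2+L^2/m$, and the best team contains all $k-1$ experts.

We then determine the smoothed complexity of the problem up to logarithmic factors in the exponent (Sec. 3). Finally, we show that $m_*$ is the exact turning point for calibrated experts, and that the assumption on $r$ holds automatically when the outcomes are noisy too (Sec. 4).

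### 1.1 Related works

Small teams have been reported to do well in judgmental forecasting (Mannes et al., 2014), in economic surveys (Diebold and Shin, 2019) and in ensemble learning (Zhou et al., 2002). Breiman (1996) observed that nonnegative least squares combinations give weight to very few predictors. Lamberson and Page (2012) and Davis-Stober et al. (2014) studied the composition of a good group when the moments of the errors are known. Here the team is chosen from a finite record, and the length of that record is what limits its size.

Eremeev et al. (2016) proved strong NP-hardness and inapproximability for the closely related objective $|S|f(S)$. Maurey's sampling argument (Pisier, 1981) shows that an average of $m$ experts, with repetitions, comes within $O(1/m)$ of the best weighted average. This is why the scale $\sqrt k$ appears in the rates of convex aggregation (Tsybakov, 2003). It shows that a small team is nearly as good as a large one, but it does not bound the size of an exact optimum. We know of no earlier nontrivial bound on the size of the best team. For optimal weights, the general bound is $k$, from Carathéodory's theorem. Chen et al. (2013) and Chen and Pittel (2021) proved sparsity for quadratic programs over the simplex whose matrices have independent random entries. Their instances have no adversarial part.

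Smoothed analysis is due to Spielman and Teng (2004). Our Lemma 2 is a relative of the isolation lemma (Mulmuley et al., 1987) and of the winner gaps of Beier and Vöcking (2006). Those results vary one random coefficient at a time. Ours controls all members of the winning set together, using the correlation inequality of Harris (1960).

## 2 Size of the Best Team

Let $u$ be the direction of the point of $\operatorname{conv}\{\mu_1,\dots,\mu_n\}$ nearest to the origin. Then $\langle\mu_i,u\rangle\ge r$ for every expert $i$. A superscript $\perp$ denotes projection onto $u^\perp$. Write
$$\gamma_i=\langle g_i,u\rangle,\qquad z_i^0=z_i-\tau\gamma_iu,\qquad \xi_i=\langle z_i,u\rangle=\langle\mu_i,u\rangle+\tau\gamma_i .$$
The $\gamma_i$ are independent standard normal variables, and they are independent of the $z_i^0$. For a fixed $\delta\in(0,1/2)$, consider the events
$$\mathcal A:\ \|z_i^0-\mu_0\|\le(1+\delta)D\ \text{ for all }i,\qquad\quad \mathcal B:\ \tau|\gamma_i|\le\delta\min(r,D)\ \text{ for all }i .$$
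We have $\|z_i^0-\mu_0\|^2\le L^2+2\tau\langle\mu_i-\mu_0,g_i^\perp\rangle+\tau^2\|g_i^\perp\|^2$. Normal and chi-square tail bounds, together with (1), therefore give $\Pr(\mathcal A\cap\mathcal B)\ge1-e^{-\Omega(k)}$. On $\mathcal A\cap\mathcal B$,
$$\|z_i-\mu_0\|\le(1+2\delta)D,\qquad \xi_i\in I:=[(1-\delta)r,\ R+L+r].\tag{3}$$

Both theorems of this section use the following estimate of how far a normal variable overshoots a threshold.

**Lemma 1.** *Let $\gamma\sim N(0,1)$, $c\in\mathbb R$ and $h=\max(0,-c)$. Then $\Pr(\gamma\le c)\le e^{-h^2/2}$, and for $\lambda\ge1$,*
$$\mathbb E\big[e^{-\lambda(c-\gamma)}\mid\gamma\le c\big]\le\frac{h+1}{h+\lambda}.$$

*Proof.* The first bound is standard. Given $\gamma\le c$, the overshoot $d=c-\gamma$ has density proportional to $e^{cd-d^2/2}$ on $[0,\infty)$. It increases stochastically with $c$, so we may assume $c=-h\le0$. The expectation is then $J(h+\lambda)/J(h)$, where $J(h)=\int_0^\infty e^{-hs-s^2/2}\,ds$ is the Mills ratio. Now use the standard bounds $1/(h+1)\le J(h)\le1/h$. ∎

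We begin with the relaxation.

**Theorem 1.** *On every smoothed $(r,L)$-profile, the expected number of experts with positive weight in an optimal solution of the Weight Assignment problem is at most $(2+o(1))m_*$.*

*Proof.* Let $w$ be optimal and let $v=\sum_jw_jz_j$. Let $v_i$ be the point of $\operatorname{conv}\{z_j:j\ne i\}$ nearest to the origin, and put $\Delta_i=\langle v_i-z_i,v_i\rangle$. If $w_i=0$, then $v=v_i$ and $\Delta_i\le0$.

Suppose $w_i>0$. Optimality of $v$ gives $\langle z_i-v,v\rangle=0$ and $\langle v_i-v,v\rangle\ge0$. Optimality of $v_i$ gives $\langle v_i-z_j,v_i\rangle\le0$ for $j\ne i$. Hence
$$\|v_i-v\|^2\le\langle v_i-v,v_i\rangle\le w_i\Delta_i .$$
In particular $\Delta_i\ge0$. Moreover,
$$\Delta_i=\langle v_i-v,v_i\rangle+\langle v-z_i,v_i-v\rangle\le w_i\Delta_i+\|z_i-v\|\sqrt{w_i\Delta_i},$$
so
$$(1-w_i)^2\Delta_i\le w_i\|z_i-v\|^2 .\tag{4}$$

Let $s=(1-\delta)r\tau$ and $Y_i=\min(\max(\Delta_i,0),\delta s)$. On $\mathcal A\cap\mathcal B$, the right sides of (4) sum to at most $(1+2\delta)^2D^2$. At most $1/\delta$ experts have $w_i>\delta$, and they contribute at most $s=o(1)$ to $\sum_iY_i$. The complement of $\mathcal A\cap\mathcal B$ has probability $o(1/n)$. Therefore
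$$\mathbb E\sum_iY_i\le(1+O(\delta))D^2 .\tag{5}$$

Now condition on all experts except $i$. If $\|v_i\|<(1-\delta)r$, set $p_i=h_i=0$. Otherwise $\Delta_i=\tau\|v_i\|(c_i-\gamma)$, where $c_i$ is fixed and $\gamma$ is standard normal. In that case set $p_i=\Pr(\gamma\le c_i)$ and $h_i=\max(0,-c_i)$. Since $\min(d,\delta)\ge\delta(1-e^{-d/\delta})$ for $d\ge0$, Lemma 1 with $\lambda=1/\delta$ shows that the conditional mean of $Y_i$ is at least
$$\frac{(1-\delta)s\,p_i}{h_i+1/\delta}.$$

Let $N=\sum_i\mathbb Ep_i$. By (3), the expected number of positive weights is at most $N+o(1)$. We may assume $N\ge\sqrt k$. Lemma 1 gives $p_ih_i^2\le2p_i\log(1/p_i)$. By concavity,
$$\sum_i\mathbb E\,p_ih_i^2\le2N\log(n/N)\le N\ell^2,$$
and so $\sum_i\mathbb E\,p_ih_i\le N\ell$. The Cauchy–Schwarz inequality and (5) now give
$$N^2\le\Big(\sum_i\mathbb E\frac{p_i}{h_i+1/\delta}\Big)\Big(\sum_i\mathbb E\,p_i(h_i+1/\delta)\Big)\le(1+O(\delta))\frac{D^2}{r\tau}\,N(\ell+1/\delta).$$
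Thus $N\le(2+O(\delta)+o(1))m_*$, and $\delta$ was arbitrary. ∎

Teams need a different argument, because the best team may change completely when one expert is perturbed. The next lemma handles this. It says that the members of a minimum-weight set are unlikely all to lie just below prescribed thresholds. The thresholds may depend on the set in any way.

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables and let $\mathcal F$ be a nonempty family of $m$-subsets of $\{1,\dots,n\}$. Fix real numbers $b_i$, and real numbers $c_{T,i}$ for $i\in T\in\mathcal F$. Let $S$ minimize $\sum_{i\in S}(b_i+\gamma_i)$ over $\mathcal F$. If $0<\delta<1$ and $\ell\ge\max\{4/\delta^2,\sqrt{2\log(e^2n/m)}\}$, then*
$$\Pr\Big(\gamma_i\le c_{S,i}\text{ for all }i\in S,\ \text{ and }\ \sum_{i\in S}(c_{S,i}-\gamma_i)\le(1-\delta)\frac m\ell\Big)\le2e^{-\delta^2m/4}.$$

*Proof.* The minimizer is almost surely unique. For $T\in\mathcal F$, let $O_T$ be the event that $\gamma_i\le c_{T,i}$ for all $i\in T$. Put $h_{T,i}=\max(0,-c_{T,i})$.

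First consider the sets with $\sum_ih_{T,i}^2>m\ell^2$. Each has $\Pr(O_T)\le e^{-m\ell^2/2}\le(e^2n/m)^{-m}$. There are at most $(en/m)^m$ of them, so together they contribute at most $e^{-m}$.

Fix any other $T$. Condition on $O_T$ and on the $\gamma_j$ with $j\notin T$. The overshoots $d_i=c_{T,i}-\gamma_i$, for $i\in T$, are independent. The event that $T$ is the unique minimizer is increasing in each $d_i$, since lowering the weight of a member of $T$ helps $T$ at least as much as any other set. The event
$$C_T=\Big\{\sum_{i\in T}d_i\le(1-\delta)m/\ell\Big\}$$
is decreasing, and it does not involve the $\gamma_j$ with $j\notin T$. Harris's inequality states that an increasing and a decreasing event of independent real variables are negatively correlated. Hence
$$\Pr(S=T,\ O_T,\ C_T)\le\Pr(S=T,\ O_T)\,\Pr(C_T\mid O_T).\tag{6}$$

Take $\lambda=\delta\ell\ge1$. The function $h\mapsto\log\frac{h+1}{h+\lambda}$ is increasing and concave, and the average of the $h_{T,i}$ is at most $\ell$. Markov's inequality and Lemma 1 give
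$$\Pr(C_T\mid O_T)\le e^{\delta(1-\delta)m}\Big(\frac{\ell+1}{\ell+\delta\ell}\Big)^m\le e^{m(1/\ell-\delta^2/2)}\le e^{-\delta^2m/4}.$$
Here we used $\log(1+\delta)\ge\delta-\delta^2/2$. The events $\{S=T\}$ are disjoint, so summing (6) over $T$ finishes the proof. ∎

We can now prove the main result.

**Theorem 2.** *For every $\varepsilon>0$ there is $c_0>0$ such that, on every smoothed $(r,L)$-profile, with probability $1-e^{-\Omega(\sqrt k)}$,*
$$F(m)-F(m-1)\ge\frac{c_0}{m\,m_*}\qquad\text{for all }m\text{ with }(1+\varepsilon)m_*\le m\le n .$$
*In particular, every best team has fewer than $(1+\varepsilon)m_*$ members.*

*Proof.* Choose $\delta\in(0,1/2)$ so small that
$$\frac{\delta+(1+4\delta)^2/(1+\varepsilon)}{1-\delta}\le1-2\delta,\tag{7}$$
and put $\beta=\delta r\tau/\ell=\delta D^2/(2m_*)$. Condition on vectors $z_i^0$ satisfying $\mathcal A$, so that only the $\gamma_i$ remain random. Fix $m\ge(1+\varepsilon)m_*$.

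*Step 1: reduction to linear objectives.* We have $f(T)=\bar\xi_T^{\,2}+\|\bar z_T^\perp\|^2$, and the second term is now fixed and bounded. Divide the teams of size $m$ into $O(m^3)$ nonempty families
$$\mathcal F_j=\{T:\ |T|=m,\ \ jm^{-3}\le\|\bar z_T^\perp\|^2<(j+1)m^{-3}\}.$$
Let $T_j$ minimize $\bar\xi_T$ over $\mathcal F_j$. On $\mathcal B$ all $\xi_i$ are positive. So if $\mathcal F_j$ contains a best team of size $m$, then
$$f(T_j)\le F(m)+m^{-3}.\tag{8}$$

*Step 2: teams that no deletion improves.* Call a team $T$ of size $m$ *stable* if
$$f(T\setminus\{i\})\ge f(T)-\frac{2\beta}{m-1}\qquad\text{for all }i\in T.$$
Since $\bar z_{T\setminus\{i\}}=\bar z_T-(z_i-\bar z_T)/(m-1)$, stability means that
$$\langle z_i-\bar z_T,\bar z_T\rangle\le\beta+\frac{\|z_i-\bar z_T\|^2}{2(m-1)}\qquad\text{for all }i\in T.\tag{9}$$
Define
$$a_{T,i}=\langle z_i^\perp-\bar z_T^\perp,\bar z_T^\perp\rangle,\qquad q_{T,i}=\big(\|z_i^0-\bar z_T^0\|+2\delta D\big)^2 .$$
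These numbers are bounded and do not depend on the $\gamma_i$. By $\mathcal A$ and Minkowski's inequality,
$$\sum_{i\in T}a_{T,i}=0,\qquad\sum_{i\in T}q_{T,i}\le m(1+3\delta)^2D^2 .$$

The left side of (9) equals $\bar\xi_T(\xi_i-\bar\xi_T)+a_{T,i}$. On $\mathcal B$ we have $\|z_i-\bar z_T\|^2\le q_{T,i}$. So on $\mathcal B$ a stable team satisfies
$$\xi_i\le\psi_{T,i}(\bar\xi_T)\ \text{ for all }i\in T,\qquad\text{where}\quad\psi_{T,i}(\alpha)=\alpha+\frac1\alpha\Big(\beta+\frac{q_{T,i}}{2(m-1)}-a_{T,i}\Big).$$
These inequalities have little total slack. Using $D^2/2=r\tau m_*/\ell$, (3) and (7), we get for large $k$
$$\sum_{i\in T}\big(\psi_{T,i}(\bar\xi_T)-\xi_i\big)\le\frac{m\beta+(1+4\delta)^2D^2/2}{(1-\delta)r}\le(1-2\delta)\frac{\tau m}{\ell}.\tag{10}$$

*Step 3: no $T_j$ is stable.* The functions $\psi_{T,i}$ are $C$-Lipschitz on $I$ for a constant $C$. Take a grid of mesh $m^{-3}$ in $I$. For each grid point $\alpha$, define the thresholds
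$$c^{\alpha}_{T,i}=\tau^{-1}\big(\psi_{T,i}(\alpha)+Cm^{-3}-\langle\mu_i,u\rangle\big).$$
They do not depend on the $\gamma_i$.

Suppose that $\mathcal B$ holds and $T$ is stable. Let $\alpha$ be the grid point nearest to $\bar\xi_T$. Then $\gamma_i\le c^\alpha_{T,i}$ for all $i\in T$, and (10) gives
$$\sum_{i\in T}(c^\alpha_{T,i}-\gamma_i)\le(1-2\delta)\frac m\ell+\frac{2C}{\tau m^2}\le(1-\delta)\frac m\ell .$$
The last step holds for large $k$ because $\tau m/\ell\ge D^2/(2r)$.

For large $k$ we have $m\ge e^2\sqrt k$ and $\ell\ge4/\delta^2$. So Lemma 2 applies to each pair $(j,\alpha)$, with $b_i=\langle\mu_i,u\rangle/\tau$. There are $O(m^6)$ pairs. Hence the probability that $\mathcal B$ holds and some $T_j$ is stable is $O(m^6e^{-\delta^2m/4})$. Summed over $m\ge m_*$, this is $e^{-\Omega(\sqrt k)}$.

If $\mathcal B$ holds and no $T_j$ is stable, then (8) gives
$$F(m-1)\le F(m)+m^{-3}-\frac{2\beta}{m-1}\le F(m)-\frac\beta m$$
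for large $k$. This proves the theorem with $c_0=\delta D^2/2$. ∎

## 3 Exact Search

Theorem 2 suggests examining only small teams. To certify that no larger team is better, we use a capped form of the Weight Assignment problem:
$$\phi(m)=\min\Big\{\Big\|\sum_iw_iz_i\Big\|^2:\ \sum_iw_i=1,\ \ 0\le w_i\le\frac1m\Big\}.$$
This convex quadratic program is solvable in polynomial time. Every team with at least $m$ members is feasible for it, and so has error at least $\phi(m)$.

**Algorithm 1** Exact Search For Team Selection

```
Require: error vectors z_1, ..., z_n
Ensure:  a team of least error
1: best ← a single expert of least error
2: for m = 2, ..., n do
3:     if φ(m) ≥ f(best) then return best
4:     for every team S of size m do
5:         if f(S) < f(best) then best ← S
6: return best
```

The algorithm is correct on every input and does not need to know $r$, $L$ or $\sigma$. The comparisons used in the next two proofs have inverse-polynomial slack, so they survive rounding the data to $O(\log(nk))$ bits.

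**Theorem 3.** *On every smoothed $(r,L)$-profile, with probability $1-e^{-\Omega(\sqrt k)}$, Algorithm 1 stops at some $m=O(m_*)$. Its running time is then $2^{O(\sqrt k\log^{3/2}n)}$, and also $2^{o(n)}$.*

*Proof.* We first show that, for every $M\le n$,
$$F(M)\le\phi(M)+\frac{\max_{i,j}\|z_i-z_j\|^2}{2M}.\tag{11}$$
We use a randomized form of pipage rounding (Ageev and Sviridenko, 2004). Start from $p=Mw$, where $w$ attains $\phi(M)$. While $p$ is not integral, it has two fractional coordinates $i,j$. Transfer a random amount between them, with mean zero, so that both stay in $[0,1]$ and one becomes integral.

A transfer of variance $V$ raises the expectation of $\|\sum_lp_lz_l\|^2$ by $V\|z_i-z_j\|^2$. It raises the expectation of $\sum_lp_l^2$ by $2V$. At the end $\sum_lp_l^2=M$, so the expected total variance is at most $M/2$. Dividing by $M^2$ gives (11).

By (3), the last term of (11) is at most $8D^2/M$. Apply Theorem 2 with $\varepsilon=1$, and let $m_1=\lceil2m_*\rceil$. For $m_1<M\le n$,
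$$\phi(M)\ge F(m_1)+\frac{c_0}{m_*}\log\frac{M+1}{m_1+1}-\frac{8D^2}M .$$
Take $M=\lceil Km_*\rceil$ for a large constant $K$. Then $\phi(M)\ge F(m_1)+c_0/m_*$, so the algorithm stops by size $M$. It has examined at most $(en/M)^M$ teams. Both time bounds follow, since $M=O(\sqrt{k\log n})$ and $M=o(n)$. ∎

For the lower bound we assume randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that, for 3-CNF formulas with $N$ variables and $O(N)$ clauses, randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

Apply the linear-size reduction to bounded occurrences (Papadimitriou and Yannakakis, 1991), followed by the usual reduction to independent set. We obtain constants $d$ and $\varepsilon_0>0$ for which the following task needs time $2^{\Omega(N)}$. Given a graph with $3N$ vertices and maximum degree at most $d$, decide whether its independence number is $N$ or at most $(1-\varepsilon_0)N$.

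**Theorem 4.** *Assume randomized Gap-ETH, and fix $r,L,\sigma>0$ and $R\ge r$. There is a constant $K$ such that finding a best team with probability at least $2/3$ on every smoothed $(r,L)$-profile with $k=Kn^2$ needs time $2^{\Omega(n)}=2^{\Omega(\sqrt k)}$. Without noise, time $2^{\Omega(k)}$ is needed on $(r,L)$-profiles with $k=\Theta(n)$.*

*Proof.* Create an expert for each vertex, and $N$ further *balancing* experts, so that $n=4N$. Choose unit vectors $a_i$ with $\langle a_i,a_j\rangle=1/d$ for adjacent vertices and $\langle a_i,a_j\rangle=0$ for all other distinct pairs. As in Fazli et al. (2016), scaled incidence vectors do this. We add one private coordinate per expert to bring each norm to one.

Let $u,u'$ be orthonormal and orthogonal to all $a_i$. Put $\theta=L/\sqrt2$ and
$$\mu_i=ru+\theta(a_i\pm u'),$$
with the plus sign exactly for balancing experts. This is an $(r,L)$-profile in dimension $\Theta(n)$. Embed it in $\mathbb R^k$ with $k=Kn^2$ and add the noise.

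For a team $S$ of size $m$,
$$f(S)=\|\bar\mu_S\|^2+2\tau\langle\bar\mu_S,\bar g_S\rangle+\tau^2\|\bar g_S\|^2 .$$
Here $\langle\bar\mu_S,\bar g_S\rangle$ is centered normal with variance $O(1/m)$, and $m\|\bar g_S\|^2\sim\chi^2_k$. By a union bound over the $2^n$ teams, with probability $1-o(1)$ the last two terms sum to $\sigma^2/m+O(\sqrt{n/(km)})$ for every $S$. The error term is at most $\delta/m$ in absolute value, where $\delta=O(K^{-1/2})$.

Let $\kappa=\theta^2+\sigma^2$. If $S$ has $b$ balancing experts and $s$ vertices spanning $e$ edges, then
$$f(S)-r^2=\frac{\kappa+\delta_S}m+\theta^2\,\frac{(b-s)^2+2e/d}{m^2},\qquad|\delta_S|\le\delta .\tag{12}$$
An independent set of size $N$, together with all balancing experts, gives $f(S)-r^2\le(\kappa+\delta)/(2N)$.

Suppose some team meets this bound although the independence number is at most $(1-\varepsilon_0)N$. By (12),
$$m\ge2N\,\frac{\kappa-\delta}{\kappa+\delta},\qquad|b-s|=O(\sqrt N).$$
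Since $b\le N$, we also have $m\le2N+O(\sqrt N)$. For small $\delta$ and large $N$ we get $s\ge(1-\varepsilon_0/2)N$. Deleting one end of each spanned edge leaves an independent set, so $e\ge\varepsilon_0N/2$. Then
$$f(S)-r^2\ge(1-o(1))\Big(\frac{\kappa-\delta}{2N}+\frac{\theta^2\varepsilon_0}{4dN}\Big).$$
This is a contradiction once $K$ is large enough. So the error of a best team decides the gap problem.

Without noise, (12) holds with $\sigma=\delta=0$ in the original dimension $\Theta(n)$. This gives the second claim. ∎

Thus, for profiles with $\log n=o(k)$, the smoothed problem is solvable in time $2^{o(n)}$ when $k=o(n^2)$. Under the hypothesis, this fails at $k=Kn^2$.

## 4 Comparison

In this section we compare the bound of Theorem 2 with the true size of the best team, and relate it to the simulations of Fazli et al. (2016).

### 4.1 Profiles that attain the bound

Let $v\in\mathbb R^k$ satisfy $\|v\|=r+o(1)$, and let
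$$\mu_i=v+\frac{L}{\sqrt k}\,g_i',\tag{13}$$
where the $g_i'$ are independent standard normal vectors in $v^\perp$. For every fixed $\delta>0$, this is a $((1-\delta)r,(1+\delta)L)$-profile with probability $1-o(1)$.

**Theorem 5.** *Assume (1) and $\log^3n=o(k)$, and fix $\varepsilon\in(0,1)$. On the smoothed profile (13), with probability $1-o(1)$,*
$$F(m+1)<F(m)\ \text{ for }1\le m\le(1-\varepsilon)m_*,\qquad F(m)>F(m-1)\ \text{ for }(1+\varepsilon)m_*\le m\le n .$$
*Hence the constant in Theorem 2 cannot be lowered for any $r,L,\sigma$.*

*Proof.* The second statement follows from Theorem 2. For the first, put $u=v/\|v\|$ and write
$$z_i=\xi_iu+\zeta_i,\qquad\xi_i=\|v\|-\tau\gamma_i .$$
We have reversed the sign of $\gamma_i$ for convenience. The $\zeta_i$ are independent centered normal vectors in $u^\perp$ with covariance $(D^2/k)I$. Let $\zeta(T)=\sum_{i\in T}\zeta_i$, and let $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$ be the order statistics. The following hold with probability $1-o(1)$.

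(a) $\xi_i=r+o(1)$ uniformly in $i$. This follows from (1).

(b) $\|\zeta(T)\|^2=(1+o(1))D^2|T|$ uniformly over $1\le|T|\le m_*$. This follows from chi-square tails and a union bound, because $m_*\log n=o(k)$.

(c) With $M=\lceil(1-\varepsilon^2)m_*\rceil+1$,
$$\sum_{j<M}j\,(\gamma_{(j)}-\gamma_{(j+1)})\le(1-\varepsilon^2+o(1))\frac{m_*}{\ell}.$$

To see (c), let $H(x)=-\log\Pr(\gamma_1>x)$. The $H(\gamma_i)$ are independent standard exponential variables. By the representation of Rényi (1953), so are the normalized spacings $j(H(\gamma_{(j)})-H(\gamma_{(j+1)}))$. Their sum over $j<M$ is therefore $(1+o(1))M$.

For fixed $\delta\in(0,1)$, the expected number of $\gamma_i$ above $(1-\delta)\ell$ is at least $\sqrt k\,e^{\Omega(\ell^2)}$, which is much larger than $m_*$. Hence $\gamma_{(M)}\ge(1-o(1))\ell$. Since $H'(x)\ge x$, (c) follows.

Let $S$ be any team of size $m\le(1-\varepsilon)m_*$, and put $m'=m+\lceil\varepsilon m\rceil\le M$. Among the $m'$ experts with the largest $\gamma_i$, choose a set $J$ of $\lceil\varepsilon m\rceil$ experts outside $S$. We show that adding a uniformly random $j\in J$ lowers the expected error.

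Applying (b) to $S$, $J$ and $S\cup J$ gives $\langle\zeta(S),\zeta(J)\rangle=o(|J|)$. So the expected change in the part of the error orthogonal to $u$ is
$$\mathbb E_j\frac{\|\zeta(S)+\zeta_j\|^2}{(m+1)^2}-\frac{\|\zeta(S)\|^2}{m^2}=\frac{D^2+o(1)}{(m+1)^2}-\frac{(2m+1)\|\zeta(S)\|^2}{m^2(m+1)^2}=-\frac{(1+o(1))D^2}{m(m+1)} .$$
For the part along $u$, (c) gives
$$\bar\gamma_S-\gamma_j\le\frac1m\sum_{i\le m}(\gamma_{(i)}-\gamma_{(m')})\le\frac1m\sum_{i<M}i\,(\gamma_{(i)}-\gamma_{(i+1)})\le(1-\varepsilon^2+o(1))\frac{m_*}{m\ell}.$$
By (a) and (2),
$$\bar\xi_{S\cup\{j\}}^{\,2}-\bar\xi_S^{\,2}=(2r+o(1))\,\frac{\tau(\bar\gamma_S-\gamma_j)}{m+1}\le\frac{(1-\varepsilon^2+o(1))D^2}{m(m+1)} .$$
The two changes have a negative sum, uniformly in $m$ and $S$. Thus $F(m+1)<F(m)$. ∎

### 4.2 Other consequences

**The effect of noisy outcomes.** Suppose only that $\|\mu_i\|\le L$ for all $i$, and that each outcome also receives independent $N(0,\sigma_0^2)$ noise, with $\sigma_0>0$ fixed. Then Theorems 1–3 hold with $r=\sigma_0$.

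Indeed, the profile becomes $\mu_i'=\mu_i-\sigma_0\eta/\sqrt k$, with $\eta\sim N(0,I_k)$. With probability $1-e^{-\Omega(k)}$, it lies in a ball of radius $L$ whose center has norm at most $2\sigma_0$, and
$$\Big\langle\mu_i',-\frac{\eta}{\|\eta\|}\Big\rangle=\frac{\sigma_0\|\eta\|}{\sqrt k}-\frac{\langle\mu_i,\eta\rangle}{\|\eta\|}\ge(1-\delta)\sigma_0\qquad\text{for all }i .$$
So, under (1), *every* bounded instance has a best team of size $O(\sqrt{k\log n})$ once all its entries are perturbed. Bounded biases and unequal bounded noise levels can be absorbed into the $\mu_i$. This covers the three normal scenarios of Fazli et al. (2016), with independent draws, as $n$ and $k$ grow.

**The effect of the profile size.** Let all predictions and outcomes be independent and normal with a common mean. Let predictions have variance $\sigma^2$ and outcomes have variance $\sigma_0^2$. Given the outcomes, this is (13) with $L=0$. For $\log^3n=o(k)$ and $k=o(n^2)$, Theorem 5 shows that the error curve is U-shaped and that the best team has
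$$(1+o(1))\,\frac{\sigma}{\sigma_0}\sqrt{\frac k2\log\frac n{\sqrt k}}$$
members with high probability.

In a future round, a team $S$ has expected squared error $\sigma_0^2+\sigma^2/|S|$. The selected team therefore exceeds the unavoidable error $\sigma_0^2$ by
$$(1+o(1))\,\sigma\sigma_0\sqrt{\frac{2}{k\log(n/\sqrt k)}} .$$
The whole panel exceeds it by only $\sigma^2/n$, which is smaller by a factor tending to infinity. In this model the rising half of the curve is entirely due to overfitting. A rising curve on past rounds is thus not, by itself, evidence that large teams predict badly.

## 5 Conclusion

We determined how large the best team can be when an arbitrary prediction profile carries independent noise. Its size is at most $(1+o(1))m_*$, which is $O(\sqrt{k\log n})$, and the constant is attained. Optimal weights obey the same bound in expectation, up to a factor of two. For polynomially many experts, the smoothed complexity of Team Selection is $2^{\tilde\Theta(\sqrt k)}$, where the lower bound assumes randomized Gap-ETH.

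The results are asymptotic and use normal noise. We leave open the logarithmic gap in the running time, the sharpness of the factor two, and whether all local optima reachable by tabu search obey the same law.
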